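\documentclass[12pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\emp}{\varnothing}
\newcommand{\ve}{\varepsilon}
\newcommand{\mcF}{\mathcal F}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\closu}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\card}{card}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On a midpoint proof of convexity\\ for piecewise-defined functions}
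\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A function assembled from finitely many convex pieces need not be convex.
The convexity criterion of Bauschke, Lucet, and Phan asks the pieces to share
a subgradient wherever they meet, with finitely many exceptions. We give a
short proof that examines a single point, namely the last one at which the
function is highest above a chord. The original statement needs a hypothesis
at the boundary of the domain; we give a counterexample and determine exactly
what is needed. The differentiable version of the criterion is proved as
originally stated.
\end{abstract}

\section{Introduction}

Each of the four restrictions of
\begin{equation}\label{e:good}
f\colon\RR^2\to\RR\colon(\xi,\eta)\mapsto
\begin{cases}
\sqrt{\xi^2+\eta^2},&\text{if }\xi\eta\geq0;\\
|\xi|+|\eta|,&\text{otherwise}
\end{cases}
\end{equation}
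to a closed quadrant is convex. At a point $z\neq0$ of a coordinate axis, the
two pieces that meet there share the subgradient $z/\|z\|$. By the main result
of Bauschke, Lucet, and Phan \cite[Theorem~5.1]{BLP}, this information
suffices to conclude that $f$ is convex. Their proof cuts a segment into
subsegments, glues two adjacent pieces by computing a subdifferential, and
continues by induction.

Our aim is \emph{a proof that needs no subdivision, no gluing, and no
induction}. If $f$ rises above a chord, then the midpoint inequality fails at
the last point where the excess is largest, for all small steps. Neither a
single convex piece nor two pieces with a common subgradient allow this.

One correction to the statement is unavoidable.\footnote{Statements and
numbers from \cite{BLP} are those of the arXiv version of August 2014. We have
not compared it with the journal text.} The pieces
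\begin{equation}\label{e:bad}
f_1=0\quad\text{on}\quad\RR\times\RPP,
\qquad
f_2=-1\quad\text{on}\quad\RR\times\{0\}
\end{equation}
satisfy all hypotheses of \cite[Theorem~5.1]{BLP}, yet the function they
define is not convex (see Example~\ref{ex:bad}). The proof in \cite{BLP} uses,
through \cite[Lemma~2.6]{BLP}, that $f$ is continuous on its domain, whereas
the hypotheses give this only on the relative interior. We prove convexity on
the relative interior under the original hypotheses, and the entire conclusion
under a boundary condition weaker than continuity. We also characterize the
cases in which the original conclusion is true. The second main result,
\cite[Theorem~5.4]{BLP}, needs no correction.

Section~\ref{s:aux} contains the definitions and three textbook facts. Both
main results are proved in Section~\ref{s:main}, where earlier work is also
discussed (see Remarks~\ref{r:compare} and~\ref{r:credit}).
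Section~\ref{s:bd}, on which these proofs do not depend, deals with the
boundary. No result of \cite{BLP} is used.

\medskip
\noindent{\bf Notation:}
We work in a Euclidean space $X$, and $\RPP:=\left]0,+\infty\right[$.
Segments are written as intervals; for instance,
$\left]x,y\right]:=\menge{(1-t)x+ty}{0<t\leq1}$. The symbols $\closu$,
$\inte$, $\reli$, and $\aff$ stand for closure, interior, relative interior,
and affine hull. The function $\iota_C$ equals $0$ on $C$ and $+\infty$
elsewhere. For $g\colon X\to\RX$, we put
$\dom g:=\menge{x\in X}{g(x)<+\infty}$ and call $g$ proper if this set is
nonempty. For $x\in\dom g$, the relation $u\in\partial g(x)$ means that
$g(y)\geq g(x)+\scal{u}{y-x}$ for all $y\in X$.

\section{Convexity and compatible systems}\label{s:aux}

Only the first of the following facts enters the central argument.

\begin{fact}\label{f:ri}
{\rm(See \cite[Theorems~6.1 and~6.2]{Rock}.)}
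If $C\subseteq X$ is nonempty and convex, then so is $\reli C$, and the two
sets have the same affine hull. If $x\in C$ and $w\in\reli C$, then
$\left]x,w\right]\subseteq\reli C$; in particular, $\reli C$ is dense in $C$.
\end{fact}

\begin{fact}\label{f:cl}
{\rm(See \cite[Theorems~7.4 and~7.5]{Rock}.)}
The lower semicontinuous hull $\closu g$ of a proper convex function
$g\colon X\to\RX$ is proper and convex, and
\begin{equation}
(\forall x\in X)(\forall w\in\reli\dom g)\quad
(\closu g)(x)=\lim_{\ve\to0^+}g\big((1-\ve)x+\ve w\big).
\end{equation}
\end{fact}

\begin{fact}\label{f:sub}
{\rm(See \cite[Theorems~23.4 and~25.5]{Rock}.)}
A proper convex function $g\colon X\to\RX$ has a subgradient at each point of
$\reli\dom g$, and $\nabla g$ is continuous on the set where $g$ is
differentiable.
\end{fact}

Our setting is that of \cite{BLP}:
\begin{subequations}\label{e:set}
\begin{align}
&\text{$\mcF:=\{f_i\}_{i\in I}$ is a nonempty finite family of proper convex
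functions on $X$;}\\
&f:=\textstyle\min_{i\in I}f_i,\quad D_i:=\dom f_i,\quad
D:=\dom f=\bigcup_{i\in I}D_i,\quad U:=\reli D;\\
&I(x):=\menge{i\in I}{x\in D_i}\quad\text{for $x\in X$.}
\end{align}
\end{subequations}

\begin{definition}[compatible systems]\label{d:comp}
{\rm(See \cite[Definitions~3.1 and~4.1]{BLP}.)}
In the setting \eqref{e:set}, the family $\mcF$ is a \emph{compatible system
of functions} if each $f_i|_{D_i}$ is continuous and $f_i=f_j$ on
$D_i\cap D_j$ for all $i,j\in I$. The family $\{D_i\}_{i\in I}$ is a
\emph{compatible system of sets} if
\begin{equation}\label{e:comp}
\closu D_i\cap\closu D_j\cap U=D_i\cap D_j\cap U
\quad\text{whenever $i\neq j$.}
\end{equation}
\end{definition}

For a compatible system of functions we have $f=f_i$ on $D_i$. We use this
without further mention.

\section{Main results}\label{s:main}

The hypotheses up to and including \ref{h:c} below are those of
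\cite[Theorem~5.1]{BLP}.

\begin{theorem}[main result I]\label{t:1}
In the setting \eqref{e:set}, let $\mcF$ be a compatible system of functions
such that
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{h:a} $D$ is convex and $\dim\aff D\geq2$;
\item\label{h:b} the system of sets $\{D_i\}_{i\in I}$ is compatible;
\item\label{h:c} for some finite set $E\subseteq X$, we have
$\bigcap_{i\in I(x)}\partial f_i(x)\neq\emp$ whenever
$x\in U\smallsetminus E$ and $\card I(x)\geq2$.
\end{enumerate}
Then:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{c:i} $f|_U$ is convex.
\item\label{c:ii} $f$ is convex if $f|_D$ is continuous or, more generally, if
\begin{equation}\label{e:bd}
(\forall x\in D)(\exists\,w\in U)\quad
f(x)=\lim_{\ve\to0^+}f\big((1-\ve)x+\ve w\big).
\end{equation}
\item\label{c:iii} Whenever $f$ is convex,
$\emp\neq\partial f(x)=\bigcap_{i\in I(x)}\partial f_i(x)$ for every $x\in U$.
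\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in U$. Since $z$ lies in some $D_j$, \eqref{e:comp} shows that
$z\notin\closu D_i$ for every $i\notin I(z)$. As $I$ is finite,
\begin{equation}\label{e:loc}
I(y)\subseteq I(z)\quad\text{for all $y$ near $z$.}
\end{equation}
Each $f_i|_{D_i}$ with $i\in I(z)$ is continuous at $z$, so $f|_D$ is
continuous at $z$.

\ref{c:i}: Suppose not. Then there are distinct $x,y\in U$ for which
\begin{equation}
\varphi(t):=f\big((1-t)x+ty\big)-(1-t)f(x)-tf(y)
\end{equation}
is positive somewhere on $[0,1]$. By \ref{h:a}, some vector $v$ parallel to
$\aff D$ is not a multiple of $y-x$. For all small $\ve>0$, the points
$x+\ve v$ and $y+\ve v$ lie in $U$ and, by continuity, can take the place of
$x$ and $y$. The segments $[x,y]+\ve v$ are pairwise disjoint, so only
finitely many of them meet $E$. We may therefore assume that
$[x,y]\subseteq U\smallsetminus E$.

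Let $\tau$ be the \emph{largest} maximizer of the continuous function
$\varphi$ on $[0,1]$. Since $\varphi(0)=\varphi(1)=0$, we have $0<\tau<1$. For
small $\delta>0$, it follows that $\varphi(\tau-\delta)\leq\varphi(\tau)$ and
$\varphi(\tau+\delta)<\varphi(\tau)$. With $z:=(1-\tau)x+\tau y$ and
$h:=\delta(y-x)$, the sum of these inequalities is
\begin{equation}\label{e:mid}
f(z-h)+f(z+h)<2f(z).
\end{equation}
By \eqref{e:loc}, we can fix $\delta$ so small that $z-h\in D_i$ and
$z+h\in D_j$ for some $i,j\in I(z)$. If $i=j$, then \eqref{e:mid} contradicts
the convexity of $f_i$. If $i\neq j$, then \ref{h:c} provides
$u\in\partial f_i(z)\cap\partial f_j(z)$, and
\begin{equation}
f(z-h)+f(z+h)\geq\big(f(z)-\scal{u}{h}\big)+\big(f(z)+\scal{u}{h}\big)=2f(z)
\end{equation}
contradicts \eqref{e:mid} again.

\ref{c:ii}: By \ref{c:i}, $g:=f+\iota_U$ is proper and convex. By
Facts~\ref{f:ri} and~\ref{f:cl}, the limit in \eqref{e:bd} equals
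$(\closu g)(x)$. Thus $f=(\closu g)+\iota_D$, which is convex.

\ref{c:iii}: Fact~\ref{f:sub} gives $\partial f(x)\neq\emp$. For $i\in I(x)$,
we have $f\leq f_i$ with equality at $x$, so
$\partial f(x)\subseteq\partial f_i(x)$. Conversely, let
$u\in\bigcap_{i\in I(x)}\partial f_i(x)$. By \eqref{e:loc}, $x$ is a local,
hence global, minimizer of the convex function $f-\scal{u}{\cdot}$. This means
that $u\in\partial f(x)$.
\end{proof}

\begin{remark}[comparison with earlier proofs]\label{r:compare}
In \cite{BLP}, convexity along a segment comes from a subdivision
(Proposition~3.5), a gluing lemma (Lemma~4.3, which rests on Lemma~2.1,
Fact~2.4, and Lemmas~2.5 and~4.2), and an induction (Theorem~4.4). Later
criteria for piecewise affine functions likewise follow a segment through its
breakpoints; see Gagneux, Massias, Soubies, and Gribonval
\cite[Section~3 and Lemma~C.8]{GMSG} and Chen, Lin, and Huang
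\cite[Section~A.5.2]{CLH}. Here the paragraph containing \eqref{e:mid}
replaces all three steps. It uses no ordering of the pieces, no one-sided
derivative, and no subgradient other than the one supplied by \ref{h:c}.
The proof also applies when $E$ is countable, because there are uncountably
many disjoint translates to choose from. Finally, \ref{c:iii} gives an
equality where \cite{BLP} states an inclusion.
\end{remark}

\begin{remark}[origin of the ingredients]\label{r:credit}
Maximizing the difference between a function and a chord is a classical
device, familiar from Schwarz's theorem on the second symmetric derivative and
the related convexity tests; see \cite[Chapter~I, \S10]{Zyg}. Moving a segment
off an exceptional set is the idea of \cite[Lemma~2.6]{BLP}. It appears earlier
in the work of Tabor and Tabor \cite{TT} on intervally thin sets; see
\cite{PR,HPR} for the history and for finer results. The observation
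\eqref{e:loc} extends \cite[Proposition~3.8]{BLP}, which treats one active
piece. Our contribution is to note that \eqref{e:loc} and \ref{h:c} give
precisely the midpoint inequality that the classical device requires.
\end{remark}

The next result is \cite[Theorem~5.4]{BLP}, with nothing added to its
hypotheses. The proof avoids the description of subdifferentials by limits of
gradients and normal cones \cite[Theorem~25.6]{Rock} on which the original
argument relies.

\begin{theorem}[main result II]\label{t:2}
In the setting \eqref{e:set}, let $\mcF$ be a compatible system of functions
satisfying \ref{h:a} and \ref{h:b} of Theorem~\ref{t:1}, and let each $f_i$ be
differentiable on $\inte D_i\neq\emp$. Suppose that $E\subseteq X$ is finite
and that, for every $x\in(\inte D)\smallsetminus E$, the limits
\begin{equation}\label{e:lim}
\lim_{\substack{z\to x\\ z\in\inte D_i}}\nabla f_i(z),\qquad i\in I(x),
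\end{equation}
exist and coincide. Then $f$ is convex on $X$ and continuously differentiable
on $(\inte D)\smallsetminus E$.
\end{theorem}

\begin{proof}
Here $U=\inte D$. If $x\in D_i$ and $w\in\inte D_i\subseteq U$, then $f=f_i$
is continuous on $[x,w]$; hence \eqref{e:bd} holds. Now fix
$x\in U\smallsetminus E$ and let $u$ be the common limit in \eqref{e:lim}. For
$i\in I(x)$, the convexity of $f_i$ gives
\begin{equation}\label{e:grad}
(\forall z\in\inte D_i)(\forall y\in X)\quad
f_i(y)\geq f_i(z)+\scal{\nabla f_i(z)}{y-z}.
\end{equation}
Since $\inte D_i$ is dense in $D_i$ and $f_i|_{D_i}$ is continuous, letting
$z\to x$ yields $u\in\partial f_i(x)$. Thus \ref{h:c} holds, and
Theorem~\ref{t:1} shows that $f$ is convex and that $u\in\partial f(x)$.

Let $\ve>0$. By \eqref{e:grad} with $y=x$, we have
$f(z)-f(x)-\scal{u}{z-x}\leq\scal{\nabla f_i(z)-u}{z-x}$. So if $B\subseteq U$
is a sufficiently small open ball centered at $x$, then
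\begin{equation}\label{e:diff}
0\leq f(z)-f(x)-\scal{u}{z-x}\leq\ve\|z-x\|
\end{equation}
for all $i\in I(x)$ and $z\in B\cap\inte D_i$. By density and continuity,
\eqref{e:diff} extends to the sets $B\cap D_i$ with $i\in I(x)$, and by
\eqref{e:loc} these sets cover $B$ when $B$ is small. Hence $f$ is
differentiable at $x$. The continuity of $\nabla f$ follows from
Fact~\ref{f:sub}.
\end{proof}

\section{Checking convexity at the boundary}\label{s:bd}

\begin{remark}[when the boundary condition is automatic]
Under the hypotheses of Theorem~\ref{t:1}, condition \eqref{e:bd} holds if
every $D_i$ meets $U$: for $x\in D_i$, take $w\in D_i\cap U$. It also holds if
every $D_i$ is closed relative to $D$, because $f|_D$ is then continuous. In
both cases \cite[Theorem~5.1]{BLP} is true as stated. This covers
\eqref{e:good} and all examples in \cite[Section~6]{BLP}.
\end{remark}

\begin{example}[a boundary condition is necessary]\label{ex:bad}
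Let $f_1$ and $f_2$ be given by \eqref{e:bad}, with the value $+\infty$
elsewhere in $\RR^2$. Their domains are disjoint, so they form a compatible
system of functions and \ref{h:c} is vacuous. The set $D$ is the closed upper
half-plane, which gives \ref{h:a}. Since $\closu D_2\cap U=\emp$, we also have
\ref{h:b}. Nevertheless,
\begin{equation}
f(0,0)+f(0,2)=-1<0=2f(0,1),
\end{equation}
so $f$ is not convex.
\end{example}

\begin{example}[continuity would be too much to ask]
Let $q(\xi,\eta):=\xi^2/\eta$ for $\eta>0$, let $q(0,0):=0$, and let
$q:=+\infty$ elsewhere; this is a standard convex function. Put
\begin{equation}
D_1:=\RR\times\RPP,\qquad D_2:=\menge{(\xi,\eta)}{|\xi|\leq\eta},\qquad
f_i:=q+\iota_{D_i}.
\end{equation}
Since $0\leq q(\xi,\eta)\leq\eta$ on $D_2$, both $f_i|_{D_i}$ are continuous.
Moreover, $q$ is smooth on $U=D_1$, and both sides of \eqref{e:comp} equal
$D_2\cap U$. Thus Theorem~\ref{t:2} applies with $E=\emp$, and \eqref{e:bd}
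holds. But $f(t,t^2)=1$ for $t\neq0$, so $f|_D$ is discontinuous at the
origin. Adding continuity to the hypotheses of Theorem~\ref{t:1} would
therefore exclude some cases of Theorem~\ref{t:2}.
\end{example}

Together with Theorem~\ref{t:1}\ref{c:iii}, our last result identifies all
cases in which the conclusion of \cite[Theorem~5.1]{BLP} holds.

\begin{theorem}[exact boundary test]
Under the hypotheses of Theorem~\ref{t:1}, put $\bar f:=\closu(f+\iota_U)$.
Then $f$ is convex if and only if $f\geq\bar f$ on $D\smallsetminus U$ and $f$
is convex on every segment contained in $D\smallsetminus U$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:1}\ref{c:i} and Facts~\ref{f:ri} and~\ref{f:cl}, the
function $\bar f$ is convex, and
$\bar f(x)=\lim_{\ve\to0^+}f((1-\ve)x+\ve w)$ for $x\in D$ and $w\in U$.
Taking $w=x$ shows that $\bar f=f$ on $U$. If $f$ is convex, then the limit is
at most $f(x)$, so both conditions hold.

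Conversely, assume both conditions and let $x,y\in D$. If $[x,y]$ misses $U$,
then $f$ is convex on it by assumption. Otherwise Fact~\ref{f:ri} gives
$\left]x,y\right[\subseteq U$. Since $\bar f\leq f$ on $D$, we obtain, for
$0<t<1$,
\[
f\big((1-t)x+ty\big)=\bar f\big((1-t)x+ty\big)
\leq(1-t)\bar f(x)+t\bar f(y)\leq(1-t)f(x)+tf(y).
\]
Hence $f$ is convex.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BLP}
H.H.~Bauschke, Y.~Lucet, and H.M.~Phan,
On the convexity of piecewise-defined functions,
\emph{ESAIM: Control, Optimisation and Calculus of Variations}~22 (2016),
728--742; arXiv:1408.3771.

\bibitem{CLH}
K.~Chen, T.~Lin, and J.~Huang,
Does AI help or harm? Endogenous information acquisition with AI advice,
arXiv:2609.35137, 2026.

\bibitem{GMSG}
A.~Gagneux, M.~Massias, E.~Soubies, and R.~Gribonval,
Convexity in ReLU neural networks: beyond ICNNs?,
arXiv:2501.03017, 2025.

\bibitem{HPR}
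D.~Hru\v{s}ka, D.~Pokorn\'y, and M.~Rmoutil,
On removable sets for convex functions II,
arXiv:2612.18556, 2026.

\bibitem{PR}
D.~Pokorn\'y and M.~Rmoutil,
On removable sets for convex functions,
arXiv:1309.1304, 2013.

\bibitem{Rock}
R.T.~Rockafellar,
\emph{Convex Analysis},
Princeton University Press, 1970.

\bibitem{TT}
J.~Tabor and J.~Tabor,
Extensions of convex and semiconvex functions and intervally thin sets,
\emph{Journal of Mathematical Analysis and Applications}~365 (2010), 43--49.

\bibitem{Zyg}
A.~Zygmund,
\emph{Trigonometric Series}, Volume~I, second edition,
Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
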